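# A short proof of the equivalence of two total variation models for multiplicative noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns two total variation models for images with multiplicative noise, the logarithmic model of Shi and Osher and the I-divergence model. For data which are bounded and bounded away from zero on a bounded planar Lipschitz domain, Steidl and Teuber showed, following Grasmair, that the exponential function maps the minimizer of the first model to that of the second. We give an elementary proof. One explicit function is added to the first minimizer and subtracted from the second, and this lowers the sum of the two energies unless the claimed relation holds. No subdifferentials, truncated problems, Γ-convergence or level sets are needed. The proof works on bounded Lipschitz domains of any dimension and for all data $f>0$ such that $(1+f)\log f$ is integrable.

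## 1 Introduction

Suppose that an observed image $f:\Omega\to(0,\infty)$ is the product of an unknown image and a noise of mean one. If the noise is Gamma distributed, as is commonly assumed in radar imaging, its likelihood leads to the data term of Aubert and Aujol [2]. Shi and Osher [10] obtained a convex model, the SO-model, by combining this term with the total variation (TV) [8] of the logarithm of the image. The I-divergence, in contrast, comes from the Poisson likelihood.

Nevertheless, the SO-model and the I-divergence - TV model restore the same image. This is Theorem 2.4 of Steidl and Teuber [11], who present it as a special case of a theorem of Grasmair. Their proof truncates both integrands and the exponential function. The truncated problems are related through the subdifferential calculus of integral functionals and the inclusion $\partial|v|_{BV}\subset\partial|h(v)|_{BV}$ for non-decreasing Lipschitz functions $h$, which is quoted from [9]. The truncation is then removed by equi-coercivity and Γ-convergence. Grasmair [6] obtains the equivalence as an application of a coarea formula for space-dependent anisotropic TV. We do not treat that more general setting. Another route is offered by the level set theory of TV minimization, see [4, 7], since both models lead to the geometric problems $\min_E\{\lambda\operatorname{Per}(E)+\int_E(1-f/t)\,dx\}$, $t>0$. It requires the coarea formula, the minimality of the level sets and a comparison between different levels.

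In this note, we compare the two minimizers directly by means of a single pair of competitors. Apart from the existence of minimizers, the proof consists of two inequalities. One splits the total variation of a function into two parts, and the other is an inequality between real numbers. All three ingredients are proved below from textbook facts.

Adding the minimality conditions of two problems is a classical device. It underlies the comparison principle for level sets, see [4]. Opposite perturbations of the form $u-p(u-v)$, $v+p(u-v)$ appear in the work of Bénilan and Crandall [3] and in the theory of nonlinear Dirichlet forms [5]. The splitting of the total variation is also known, usually as a consequence of the coarea formula, and it takes the place of the subdifferential inclusion above. Our contribution is the perturbation (3) together with the inequality (5), which to our knowledge have not been used for this problem.

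Section 2 recalls the models and contains the complete proof. In Section 3 we look at the same argument for discrete images, and Section 4 concludes the note.

## 2 Total variation models for multiplicative noise

### 2.1 The models

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded domain with Lipschitz boundary and let $\lambda>0$. We assume that $f:\Omega\to(0,\infty)$ is measurable and that

$$(1+f)\log f\in L_1(\Omega). \tag{1}$$

Then $\log f$, $f\log f$ and $f$ are integrable. This includes the setting of [11], where $N=2$, $f\in L_\infty(\Omega)$ and $\operatorname{ess\,inf}f>0$.

**Total variation.** For $v\in L_1(\Omega)$, let

$$|v|_{BV}:=\sup\Big\{\int_\Omega v\operatorname{div}p\,dx:\ p\in C_c^1(\Omega,\mathbb R^N),\ |p|\le1\Big\}.$$

This equals $\int_\Omega|\nabla v|\,dx$ if $v$ is continuously differentiable. The space $BV(\Omega)$ consists of those $v$ for which the norm $\|v\|_{L_1}+|v|_{BV}$ is finite. We use the following three standard facts.

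- **(B1)** The functional $|\cdot|_{BV}$ is subadditive and lower semi-continuous (l.s.c.) on $L_1(\Omega)$, being a supremum of continuous linear functionals.
- **(B2)** For every $v\in BV(\Omega)$ there are $v_k\in C^\infty(\Omega)\cap BV(\Omega)$ with $v_k\to v$ in $L_1(\Omega)$ and $\int_\Omega|\nabla v_k|\,dx\to|v|_{BV}$, see [1, Theorem 3.9].
- **(B3)** Every bounded sequence in $BV(\Omega)$ has a subsequence which converges in $L_1(\Omega)$ to an element of $BV(\Omega)$, see [1, Theorem 3.23].

**SO-model.** The restored image is $e^{\hat w}$, where $\hat w$ minimizes over $BV(\Omega)$ the functional

$$T_\varphi(w):=\int_\Omega\varphi(x,w(x))\,dx+\lambda|w|_{BV},\qquad \varphi(x,s):=s+f(x)e^{-s}-\log f(x)-1.$$

**I-divergence model.** The restored image $\hat u$ minimizes over $BV(\Omega)$ the functional

$$T_\psi(u):=\int_\Omega\psi(x,u(x))\,dx+\lambda|u|_{BV},\qquad 
\psi(x,s):=\begin{cases}s-f(x)-f(x)\log\dfrac{s}{f(x)}&\text{if } s>0,\\[1mm] +\infty&\text{if } s\le0.\end{cases}$$

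Both integrands are nonnegative and l.s.c. with respect to $s$.

### 2.2 Equivalence of the two models

We begin by explaining how the competitors are found.

**Remark 2.1.** *(Motivation)* Let $h$ be strictly increasing. We take the part $h(\hat u)$ away from $\hat u$, take the part $h(e^{\hat w})$ away from $\hat w$, and exchange the two parts. At points where $\hat u=e^{\hat w}$, nothing changes. The exchange will cost no total variation if both $h(s)$ and $h(e^s)$ have slopes between $0$ and $1$. This suggests $h(s)=\log(1+s)$.

The existence of minimizers follows by the direct method.

**Lemma 2.2.** *Under assumption (1), $T_\varphi$ and $T_\psi$ attain finite minima on $BV(\Omega)$.*

**Proof:** By (1), the values $T_\varphi(0)$ and $T_\psi(1)$ are finite. The inequality $e^t\ge2t$ gives $r+e^{-r}\ge|r|$ for $r\in\mathbb R$ and $\log y\le y/2$ for $y>0$. Taking $r=s-\log f(x)$ and $y=s/f(x)$, we get

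$$\varphi(x,s)\ge|s|-|\log f(x)|-1,\qquad \psi(x,s)\ge\tfrac12|s|-f(x). \tag{2}$$

Hence a minimizing sequence of either functional is bounded in $BV(\Omega)$. By (B3), a subsequence converges in $L_1(\Omega)$ and a.e. Its limit is a minimizer by Fatou's lemma and (B1). □

The exchange in Remark 2.1 replaces a pair $(w,u)$ by $(w+d,u-d)$, where

$$d:=\log(1+u)-\log(1+e^w). \tag{3}$$

The next two lemmas control its effect on the regularizers and on the data terms.

**Lemma 2.3.** *Let $g\in C^1(\mathbb R)$ with $0\le g'\le1$ and let $v\in BV(\Omega)$. Then $g(v)\in BV(\Omega)$ and*

$$|g(v)|_{BV}+|v-g(v)|_{BV}\le|v|_{BV}. \tag{4}$$

**Proof:** For the smooth functions $v_k$ from (B2), we have

$$|\nabla g(v_k)|+|\nabla(v_k-g(v_k))|=g'(v_k)|\nabla v_k|+(1-g'(v_k))|\nabla v_k|=|\nabla v_k|.$$

Since $g$ is Lipschitz and $\Omega$ is bounded, $g(v_k)\to g(v)$ in $L_1(\Omega)$. Integrating over $\Omega$ and applying (B1) gives (4). □

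**Lemma 2.4.** *Let $x\in\Omega$, let $w\in\mathbb R$ and $u>0$ be numbers, and define $d$ by (3). Then $u-d>0$ and*

$$\varphi(x,w+d)+\psi(x,u-d)\le\varphi(x,w)+\psi(x,u). \tag{5}$$

*The inequality is strict if $u\ne e^w$.*

**Proof:** Set $m:=e^{w+d}>0$. By (3),

$$1+u=e^d+m=m\,(1+e^{-w}).$$

Since $e^d\ge1+d$, the first equality gives $u-d\ge m$. This is strict unless $d=0$, i.e., unless $u=e^w$. If we subtract the right-hand side of (5) from the left-hand side, the linear terms cancel. What remains is $f(x)>0$ times

$$\frac1m-e^{-w}+\log\frac{u}{u-d}\ \le\ \frac1m-e^{-w}+\log\frac um\ \le\ \frac{1+u}{m}-e^{-w}-1\ =\ 0,$$

where we have used $\log y\le y-1$. The first inequality is strict if $u\neq e^w$. □

Now we can prove [11, Theorem 2.4], under the weaker assumption (1).

**Theorem 2.5.** *Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, let $\lambda>0$, and let $f>0$ satisfy (1). Then $T_\varphi$ and $T_\psi$ each have exactly one minimizer in $BV(\Omega)$. A function $\hat w$ minimizes $T_\varphi$ if and only if $e^{\hat w}$ minimizes $T_\psi$.*

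**Proof:** Let $\hat w$ be any minimizer of $T_\varphi$ and $\hat u$ any minimizer of $T_\psi$. By Lemma 2.2, they exist and have finite energy. In particular, $\hat u>0$ a.e. Set

$$a:=\log(1+\hat u),\qquad b:=\log(1+e^{\hat w}),\qquad d:=a-b.$$

Lemma 2.3 applies to $g(s)=\log(1+e^s)$. It also applies to $g(s)=\log(1+s)$, $s\ge0$, extended by $g(s)=s$ for $s<0$. Thus $a,b\in BV(\Omega)$. Since $\hat w+d=(\hat w-b)+a$ and $\hat u-d=(\hat u-a)+b$, subadditivity and (4) yield

$$
\begin{aligned}
|\hat w+d|_{BV}+|\hat u-d|_{BV}&\le\big(|\hat w-b|_{BV}+|b|_{BV}\big)+\big(|\hat u-a|_{BV}+|a|_{BV}\big)\\
&\le|\hat w|_{BV}+|\hat u|_{BV}.
\end{aligned} \tag{6}
$$

Suppose that $\hat u\ne e^{\hat w}$ on a set of positive measure. Inequality (5) with $w=\hat w(x)$ and $u=\hat u(x)$ holds a.e. and is strict on this set. Both sides are nonnegative, and the right-hand side is integrable. Integrating and adding $\lambda$ times (6), we obtain

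$$T_\varphi(\hat w+d)+T_\psi(\hat u-d)<T_\varphi(\hat w)+T_\psi(\hat u),$$

which contradicts the minimality of $\hat w$ and $\hat u$.

Hence $\hat u=e^{\hat w}$ a.e. for every pair of minimizers. Keeping one member of the pair fixed shows that the other is unique. Since the exponential function is injective, both implications follow. □

The memberships $e^{\hat w}\in BV(\Omega)$ and $\log\hat u\in BV(\Omega)$ come out of the proof and are not needed in it. For this reason, no upper or lower bounds on the minimizers are required.

## 3 Discrete models

This section is not needed for Theorem 2.5. It shows that the same argument also gives the discrete result [11, Proposition 3.2] and its anisotropic variant, which have a separate proof in [11]. For $f\in(0,\infty)^n$, $\lambda>0$ and a semi-norm $R$ on $\mathbb R^n$, consider

$$\min_{w\in\mathbb R^n}\Big\{\sum_{i=1}^n(w_i+f_ie^{-w_i})+\lambda R(w)\Big\},\qquad 
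\min_{u\in(0,\infty)^n}\Big\{\sum_{i=1}^n(u_i-f_i\log u_i)+\lambda R(u)\Big\}. \tag{7}$$

Functions act on vectors componentwise.

**Proposition 3.1.** *Let $R(v)=\sum_{i,j}c_{ij}|v_i-v_j|$ with $c_{ij}\ge0$. Then the problems (7) have unique solutions $\hat w$ and $\hat u$, and $\hat u=e^{\hat w}$.*

**Proof:** Up to additive constants, the summands in (7) are $\varphi$ and $\psi$. Solutions therefore exist by (2) and lower semi-continuity. If $0\le g'\le1$, then $g$ and $\mathrm{id}-g$ are non-decreasing, so that

$$|g(s)-g(t)|+|(s-g(s))-(t-g(t))|=|s-t|.$$

Hence (4) holds with $R$ in place of $|\cdot|_{BV}$. The proof of Theorem 2.5 now applies with sums in place of integrals. □

For the discrete isotropic total variation the conclusion can fail. Thus some property of the regularizer beyond being a semi-norm, such as (4), has to enter the proof.

**Example (Three pixels).** Let $R(v)=\big((v_2-v_1)^2+(v_3-v_1)^2\big)^{1/2}$, $\lambda=\frac12$ and $f=(\frac3{10},\frac{26}5,7)$. At $\hat u=(1,4,5)$ we have $\nabla R(\hat u)=\frac15(-7,3,4)$ and $1-f/\hat u+\lambda\nabla R(\hat u)=0$. By convexity, $\hat u$ solves the second problem in (7). If $\log\hat u$ solved the first one, then $\nabla R(\log\hat u)=\nabla R(\hat u)$. This would give $\log4/\log5=3/4$, i.e., $4^4=5^3$, which is false.

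## 4 Conclusion

On bounded Lipschitz domains and for positive data satisfying (1), the equivalence of the SO-model and the I-divergence - TV model follows by exchanging $\log(1+\hat u)$ and $\log(1+e^{\hat w})$ between the two minimizers. The sum of the total variations does not increase, while the sum of the data integrands decreases wherever $\hat u\ne e^{\hat w}$. This one comparison gives both directions of the equivalence, the uniqueness of the minimizers and the discrete anisotropic version.

## References

[1] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, Oxford, 2000.

[2] G. Aubert and J.-F. Aujol. A variational approach to removing multiplicative noise. *SIAM Journal on Applied Mathematics*, 68(4):925–946, 2008.

[3] Ph. Bénilan and M. G. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*, volume 135 of *Lecture Notes in Pure and Applied Mathematics*, pages 41–75. Dekker, New York, 1991.

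[4] A. Chambolle. Total variation minimization and a class of binary MRF models. In *Energy Minimization Methods in Computer Vision and Pattern Recognition*, volume 3757 of *LNCS*, pages 136–152. Springer, 2005.

[5] F. Cipriani and G. Grillo. Nonlinear Markov semigroups, nonlinear Dirichlet forms and applications to minimal surfaces. *Journal für die reine und angewandte Mathematik*, 562:201–235, 2003.

[6] M. Grasmair. A coarea formula for anisotropic total variation regularisation. NRN Report No. 103, National Research Network S92 Industrial Geometry, May 2010.

[7] K. Jalalzai. Discontinuities of the minimizers of the weighted or anisotropic total variation for image reconstruction. Preprint, arXiv:1402.0026.

[8] L. I. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

[9] O. Scherzer, M. Grasmair, H. Grossauer, M. Haltmeier, and F. Lenzen. *Variational Methods in Imaging*, volume 167 of *Applied Mathematical Sciences*. Springer, 2009.

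[10] J. Shi and S. Osher. A nonlinear inverse scale space method for a convex multiplicative noise model. *SIAM Journal on Imaging Sciences*, 1(3):294–321, 2008.

[11] G. Steidl and T. Teuber. Removing multiplicative noise by Douglas-Rachford splitting methods. *Journal of Mathematical Imaging and Vision*, 36(2):168–184, 2010. Statement numbers refer to the preprint of December 2, 2009.
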